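# Seeing Twice: Stable Universality of State Space Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a factorized neural operator remains universal if the product of its layer Lipschitz constants, its *gain*, must stay bounded. Without this constraint, Koren and Lanthaler showed that a full field of view suffices, whatever the kernels. With it, both the order of the scans and the kernels matter, at every channel width. First, universality at bounded gain holds exactly when the scans provide two consecutive full fields of view. On a grid with $N$ points per axis, the optimal gain is exactly $N^{\nu/2}$, where $\nu$ counts the axes missing from the second view. The condition is already necessary for the 2D Euler solution operator. Second, we determine the depth needed at bounded gain with $K$ modes per layer on the periodic grid. In $d$ dimensions it is $\Theta(d\sqrt{N/K})$ for the factorized Fourier neural operator and $\Theta(d\log N/\log(K+1))$ for the state space neural operator. Damping alone produces this exponential separation, and learnable frequencies alone cannot.

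## 1 Introduction

Learned solution operators of PDEs are applied to noisy data and iterated over many time steps, so their sensitivity matters as well as their accuracy. The standard way to control it is to multiply the Lipschitz constants of the layers. Universality theorems for neural operators (NOs) usually leave this product unbounded.

The State Space Neural Operator (SS-NO) of Koren & Lanthaler (2026) scans one spatial axis at a time, using kernels with learnable damping and frequency. Its authors prove that a convolutional NO is universal once it has a *full field of view*, and they stress that the kernel profiles need no tuning. By this criterion, neither the order of the scans nor the damping matters. Yet their implementation scans in the order $x,y,x,y$, and their ablations find damping more useful than learnable frequencies.

This paper asks what replaces their criterion when the product of layer constants is bounded. We obtain two answers.

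- **Scan order.** The network must see the whole domain twice. The order $x,y,x,y$ approximates every 1-Lipschitz operator with product one. The order $x,x,y,y$ requires a product of exactly $\sqrt N$.
- **Damping.** With a fixed number of undamped modes, a stable network needs depth of order $\sqrt N$. With one learnable damping rate per layer, it needs depth of order $\log N$.

## 2 Related Work

### 2.1 Neural Operators

Universality of the Fourier neural operator (FNO; Li et al., 2021) was proved by Kovachki et al. (2021). Lanthaler et al. (2023) showed that the zeroth mode suffices at large width. Koren & Lanthaler (2026) covered factorized architectures, including F-FNO (A. Tran et al., 2023) and SS-NO. None of these results controls the gain. Bendahi et al. (2026) prove stability estimates for a given SS-NO in terms of the product of its layer constants. We determine how small such a product can be for an accurate network.

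### 2.2 Norm Constraints and State Space Models

Finite-dimensional 1-Lipschitz networks have been studied by Anil et al. (2019) and Murari et al. (2026). The closest operator result is that of Furuya et al. (2026), who approximate 1-Lipschitz operators by 1-Lipschitz encoder–decoder models. Our upper bounds follow that pattern. The issue here is whether, and at what depth, scans can implement the encoder and decoder. For state space models (SSMs), Zubić et al. (2026) prove communication lower bounds on width and precision. Ours allow unlimited width and precision.

Several tools come from other fields. Our square-root bounds adapt quantum search (Grover, 1996), its lower bound (Bennett et al., 1997), and exact amplitude amplification (Brassard et al., 2002). Spreading a state through successive scales appears in Aaronson & Ambainis (2005) and M. Tran et al. (2020). Lemma B.1 is a finite-interval version of the Hankel estimate of Boyd & Doyle (1987). Our treatment of weakly damped modes follows known inequalities for exponential sums (Kós, 2008).

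## 3 Methodology

### 3.1 Scans and Blocks

The domain $D$ is the unit torus $\mathbb T^d$ or its uniform grid $D_N\cong\mathbb Z_N^d$, with $N$ even. Fields carry the $L^2$ norm, with the Euclidean norm on channels. A **scan with $K$ modes** along axis $j$ is a linear map

$$
(Tv)(x)=Wv(x)+\int_0^1\kappa(t)\,v(x-te_j)\,dt,\qquad
\kappa(t)=\operatorname{Re}\sum_{k=1}^K\big(C_k^+e^{\mu_kt}+C_k^-e^{\mu_k(1-t)}\big). \tag{1}
$$

Here $\mu_k=-\rho_k+i\omega_k$, with damping $\rho_k\ge0$ and frequency $\omega_k$. The matrices $W$ (real) and $C_k^\pm$ (complex) are arbitrary. On $D_N$, the integral is replaced by $N^{-1}\sum_{t=n/N,\,0<n<N}$.

This is the bidirectional SS-NO kernel with periodic boundary conditions. We also consider **open scans**, whose forward and backward parts stop at the boundary. F-FNO is the case $\mu_k=2\pi i(k-1)$, and its layers can be written as open scans too. An FNO layer is $W$ plus a Fourier multiplier supported on $\{|k|_\infty<K\}$.

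A **block** is a pointwise map $(\mathcal Pv)(x)=P(v(x),x)$, where $P$ is continuous and is Lipschitz in $v$ uniformly in $x$. A network of **depth** $L$ and its **gain** are

$$
\Psi=\mathcal P_L\circ T_L\circ\dots\circ\mathcal P_1\circ T_1\circ\mathcal P_0,\qquad
\Lambda(\Psi)=\prod_{\ell=0}^L\operatorname{Lip}(\mathcal P_\ell)\prod_{\ell=1}^L\|T_\ell\|. \tag{2}
$$

Channel widths are unrestricted. Lifting, projection, biases and Lipschitz activations are all blocks, so our lower bounds apply to the usual layers $\sigma(Wv+b+\kappa*v)$. Conversely, Lemma A.2 replaces blocks by ReLU networks, with $x$ supplied only at the lifting layer, at the cost of a factor $1+\epsilon$ in gain.

### 3.2 Problem Formulation

An architecture is **$\lambda$-universal** if the following holds. For every 1-Lipschitz $\mathcal G:L^2(D)\to L^2(D)$, every compact $\mathcal K\subset C(D)$ and every $\epsilon>0$, it contains a network with

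$$
\Lambda(\Psi)\le\lambda,\qquad \sup_{u\in\mathcal K}\|\mathcal G(u)-\Psi(u)\|\le\epsilon .
$$

## 4 Theory

### 4.1 A Sharp Criterion for Stable Universality

The **scan order** $w=(j_1,\dots,j_L)$ lists the axes of the scans. It has a full field of view if every axis occurs.

**Definition.** Let $p$ be the first index for which $j_1,\dots,j_p$ contains every axis. The **defect** $\nu(w)$ is the number of axes absent from $j_{p+1},\dots,j_L$.

Thus $\nu(w)=0$ exactly when $w$ splits into two orders that each have a full field of view.

**Theorem 4.1.** *Let $w$ have a full field of view. Consider all networks with scan order $w$ and any number of modes, with either periodic or open scans.*

*(a) On $D_N$, this architecture is $\lambda$-universal if and only if $\lambda\ge N^{\nu(w)/2}$.*

*(b) On $\mathbb T^d$, it is 1-universal if $\nu(w)=0$. Otherwise it is not $\lambda$-universal for any finite $\lambda$.*

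*(c) Let $\mathcal G$ be the time-one map of the incompressible Euler equation on $\mathbb T^2$, acting on the vorticities*

$$\mathcal K_E=\{u:\ \textstyle\int u=0,\ \|u\|_\infty\le1,\ \|\nabla u\|_\infty\le1\}.$$

*If $\nu(w)=0$, every accuracy on $\mathcal K_E$ is attained with uniformly bounded gain. If $\nu(w)>0$, accuracy $\epsilon$ requires $\Lambda(\Psi)\ge c\,\epsilon^{-1/4}$ for all small $\epsilon$, with $c>0$ absolute.*

The proof is in Appendix A. In two dimensions, the optimal gains are as follows.

| Scan order | $xy$ | $xyx$ | $xxyy$ | $xyxy$ |
|---|---|---|---|---|
| Optimal gain on $D_N$ | $N$ | $\sqrt N$ | $\sqrt N$ | $1$ |

The obstruction is transport whose destination is decided elsewhere, as when a distant vortex moves a small one. If the network cannot move a signal after learning its destination, it must send a copy to every candidate.

The lower bounds hold even for the product of the true Lipschitz constants of the two parts of the network obtained by cutting after $T_p$. They therefore do not arise from multiplying many loose estimates.

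### 4.2 Damping and the Depth of Stable Networks

With unlimited modes, Theorem 4.1 gives the optimal depth $2d$. We now limit the modes. Let $L_\lambda$ be the least depth of a $\lambda$-universal architecture of a given type on $D_N$, optimized over scan orders.

**Theorem 4.2.** *Fix $\lambda\ge1$ and let $1\le K\le N/2$. With $K$ modes per layer and periodic boundary conditions, $L_\lambda$ has the following order.*

| | Architecture | Depth $L_\lambda$ |
|---|---|---|
| (a) | FNO | $\big(N/(2K-1)\big)^{d/2}$ |
| (b) | F-FNO | $d\sqrt{N/K}$ |
| (c) | SS-NO | $d\,\log N/\log(K+1)$ |
| (d) | SS-NO with all $\rho_k\le\bar\rho$, for fixed $K$ | $d\big(\sqrt{N/(1+\bar\rho)}+\log N\big)$ |

*The upper bounds have absolute constants and represent every 1-Lipschitz operator exactly, with gain at most one. In (c) and (d), they use only $\omega_k=0$.*

*The lower bounds already hold for translation by half a period along every axis. Their constants depend only on $\lambda$, apart from a factor $K^{-2}$ in (d).*

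Appendices B and C contain the proof. Setting $\bar\rho=0$ in (d) shows that learnable frequencies alone leave the depth at order $\sqrt N$. Row (c) shows that damping alone reduces it to order $\log N$. This is the ordering seen in the ablation of Koren & Lanthaler (2026), although our theorem makes no claim about training.

The separation persists for the open scans of their implementation, as we prove in Appendix D.

**Theorem 4.3.** *The lower bounds in (c) and (d) hold for open scans. For every $\lambda>1$ and $N\ge4$, open scans with one mode of zero frequency are $\lambda$-universal at depth $O_{\lambda,d}(\log N\log\log N)$.*

## 5 Conclusion and Future Work

One field of view gives universality, and two are necessary and sufficient for universality at bounded gain. Under the same constraint, width no longer substitutes for kernel design, and learnable damping reduces the depth exponentially. It remains open whether the factor $\log\log N$ in Theorem 4.3 is needed, and what the corresponding laws are for input-dependent scans.

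## A Stable Universality: Proof of Theorem 4.1

Throughout the appendices, $c$ and $C$ are positive absolute constants. In this appendix $D$ carries its uniform probability measure. Let $p$ be as in the definition of the defect, let $j=j_p$, and let $S$ be the set of axes not scanned after $T_p$. Thus $|S|=\nu(w)$.

### A.1 Necessity

**Lemma A.1.** *Let $X\subset D$ be defined by a condition on $x_j$, and let $Y_1,\dots,Y_M$ be disjoint sets defined by conditions on $(x_i)_{i\in S}$. If $\beta$ vanishes off $X$ and $u_1,\dots,u_M$ vanish on $X$, then*

$$
\sum_{m=1}^M\big\|1_{Y_m}\big(\Psi(u_m+\beta)-\Psi(u_m)\big)\big\|^2\le\Lambda(\Psi)^2\|\beta\|^2 .
$$

*Proof.* Write $\Psi=\Phi_2\circ\Phi_1$, where $\Phi_1$ ends with $T_p$. The layers before $T_p$ do not scan axis $j$, so they act separately on $X$ and its complement. The difference of their outputs on $u_m+\beta$ and $u_m$ therefore vanishes off $X$ and is independent of $m$ on $X$. Since $T_p$ is linear,

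$$\Delta:=\Phi_1(u_m+\beta)-\Phi_1(u_m)$$

is independent of $m$. Also $\|\Delta\|\le\operatorname{Lip}(\Phi_1)\|\beta\|$.

The map $\Phi_2$ scans no axis in $S$, so $1_{Y_m}\Phi_2(v)$ depends only on $1_{Y_m}v$. Hence

$$1_{Y_m}\Psi(u_m+\beta)=1_{Y_m}\Phi_2\big(\Phi_1(u_m)+1_{Y_m}\Delta\big).$$

The $m$-th summand is thus at most $\operatorname{Lip}(\Phi_2)^2\|1_{Y_m}\Delta\|^2$. Sum over the disjoint sets $Y_m$. ∎

On $D_N$, let the $Y_m$ be the $M=N^{\nu(w)}$ level sets of $(x_i)_{i\in S}$. On $\mathbb T^d$ with $S\ne\emptyset$, take any number $M$ of disjoint open slabs.

Choose continuous functions of unit norm: $\psi_m$ supported in $Y_m$, $\beta$ supported in $X=\{0\le x_j<1/2\}$, and $\gamma$ supported off $X$. Set

$$u_m=2m\gamma,\qquad \mathcal G(u_m)=0,\qquad \mathcal G(u_m+\beta)=\psi_m .$$

For equal $m$, distances are preserved. For different $m$, the inputs are at least $2$ apart and the outputs at most $\sqrt2$ apart. So $\mathcal G$ is 1-Lipschitz on these $2M$ inputs. Kirszbraun's theorem, which extends Lipschitz maps between Hilbert spaces with the same constant, extends it to $L^2(D)$.

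For a network with error $\epsilon<1/2$ on these inputs, Lemma A.1 gives $\Lambda(\Psi)\ge(1-2\epsilon)\sqrt M$. This proves necessity in (a) and (b).

### A.2 Sufficiency

**Encoding one axis.** Fix a finite symmetric set $F$ of frequencies, and store complex numbers in pairs of real channels. Let $\hat v(k)$ denote the partial Fourier coefficient in $x_i$. The map

$$v\mapsto\big(\hat v(k)e^{2\pi \mathrm ikx_i}\big)_{k\in F}$$

is an F-FNO scan of norm at most one, by Bessel's inequality. Follow it by the isometric block that removes the exponential factors, and call the result $\mathcal E_i$.

The field $\mathcal E_iv$ is independent of $x_i$, and $\mathcal E_i^*\mathcal E_i$ is the projection onto the frequencies $F$ along axis $i$. The adjoint $\mathcal E_i^*$ also uses one scan and has gain at most one.

**Assembling the network.** Use the first $p$ scans to implement a composition $\mathcal E$ of all $d$ maps $\mathcal E_i$. Use the remaining scans to implement $\mathcal E'^*$, where $\mathcal E'$ is a composition of the $\mathcal E_i$ with $i\notin S$, in a suitable order. Unused scans are identities.

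The output of $\mathcal E$ is a constant field. Identifying a vector $\xi$ with a constant field, insert after $\mathcal E$ the block

$$P(\xi,x)=\big[\mathcal E'\,\mathcal G(\mathcal E^*\xi)\big](x). \tag{3}$$

Fields in the range of $\mathcal E'$ depend only on $(x_i)_{i\in S}$. On $D_N$, their values are bounded by $N^{\nu(w)/2}$ times their $L^2$ norm. So (3) is $N^{\nu(w)/2}$-Lipschitz. If $S=\emptyset$, it is 1-Lipschitz on either domain.

The network computes $\mathcal E'^*\mathcal E'\,\mathcal G(\mathcal E^*\mathcal Eu)$. On $D_N$, with all frequencies retained, this equals $\mathcal G(u)$. On $\mathbb T^d$, the projections converge to the identity uniformly on compact sets as $F$ grows. This proves (a) and (b).

### A.3 The Euler Operator

The equation is $\partial_tu+V[u]\cdot\nabla u=0$, where $V[u]$ is the mean-zero, divergence-free velocity with vorticity $u$. We use classical two-dimensional well-posedness (see Marchioro & Pulvirenti, 1994). For data in $\mathcal K_E$, the solution is unique, and $\|\nabla u_t\|_\infty$ and $\|\nabla V[u_t]\|_\infty$ are uniformly bounded for $t\le1$. The particle flows $\varphi_t$ preserve measure and have a common Lipschitz constant $C_0$.

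**Perturbations are transported.** Let $\theta=u'-u$ be the difference of two such solutions. The energy estimate for the velocity difference gives $\|V[\theta_t]\|\le C\|V[\theta_0]\|$. Integrating

$$\partial_t\theta+V[u]\cdot\nabla\theta=-V[\theta]\cdot\nabla u'$$

along the flow of $u$ yields

$$\|\theta_1-\theta_0\circ\varphi_1^{-1}\|\le C\|V[\theta_0]\|. \tag{4}$$

In particular, $\mathcal G$ is Lipschitz on $\mathcal K_E$. Kirszbraun's theorem and (b) settle the case $\nu(w)=0$.

**A distant vortex chooses the destination.** Suppose $i\in S$, and put $X=\{|x_j|\le1/8\}$. Choose a smooth $\bar u\in\frac12\mathcal K_E$, supported off $X$, with $V_i[\bar u](0)\ne0$. This is possible because the $i$-th component of the Biot–Savart kernel is analytic away from $0$ and unbounded near $0$, and hence constant on no open set.

The time-one flow of $s\bar u$ is the time-$s$ flow of $\bar u$. The $i$-th coordinate of the image of $0$ is therefore a $C^1$ function of $s$ with nonzero derivative at $s=0$. For small $h$, we can choose $M\ge c/h$ inputs $u_m=s_m\bar u$, with $s_m\in[0,1]$, for which these coordinates are more than $2C_0h$ apart. Let $Y_m$ be the strips of half-width $C_0h$ around them.

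Take $\beta(x)=h(\partial_1\chi)(x/h)$, where $\chi\ne0$ is a fixed smooth function supported in the unit disc, small enough that $\beta\in\frac12\mathcal K_E$. Then $\|\beta\|=c_1h^2$ for some $c_1>0$. Since $\beta=h^2\partial_1[\chi(\cdot/h)]$, we also have $\|V[\beta]\|\le Ch^3$.

The flow of $u_m$ carries the support of $\beta$ into $Y_m$. By (4) and Lemma A.1,

$$\sqrt M\,(c_1h^2-Ch^3-2\epsilon)\le\Lambda(\Psi)\,c_1h^2 .$$

Choosing $c_1h^2=8\epsilon$ gives $\Lambda(\Psi)\ge\sqrt M/2\ge c\,\epsilon^{-1/4}$ for small $\epsilon$. This proves (c). ∎

### A.4 Realization by ReLU Networks

**Lemma A.2.** *Let $\Psi$ have positive depth and gain, let $\mathcal K\subset C(D)$ be compact, and let $\epsilon>0$. There is a network with the same scan order and modes, gain at most $(1+\epsilon)\Lambda(\Psi)$, and distance at most $\epsilon$ from $\Psi$ on $\mathcal K$. Its blocks are ReLU networks, and only the first reads $x$.*

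*Proof.* Move scalar factors into the scans so that each block has constant one. On $D_N$, extend the blocks in $x$ by multilinear interpolation. The pairs $(v(x),x)$ arising from $\mathcal K$ lie in the interior of a cube.

Mollify each $P$, interpolate it on a fine regular triangulation of the cube, and precompose with the coordinatewise projection onto the cube. For any $\eta>0$, this gives a piecewise affine $\tilde P$ within $\eta$ of $P$ on the cube. It is globally $(1+\eta)$-Lipschitz in $v$, and $B$-Lipschitz in $x$ for some $B$. Continuous piecewise affine maps with finitely many pieces are ReLU networks (Arora et al., 2018). Scans are bounded in the supremum norm, so the total error tends to zero with $\eta$.

Let the first block also output a large multiple of $x$. Each scan $T$ multiplies these extra channels by $\|T\|$, which leaves its norm unchanged. A later block receives $y=Ax$, with $A$ as large as we wish, and computes $(\tilde P(v,y/A),y)$. Its Lipschitz constant is at most $1+\eta+B/A$. ∎

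## B Lower Bounds in Theorem 4.2

From now on we use counting measure, which changes no Lipschitz constant. We write $\kappa(n)$ for the grid kernel of a scan, with $\kappa(0)=W$, and $\delta_y$ for the unit impulse at $y$. The symbol $|n|$ denotes the distance from $n$ to $N\mathbb Z$. Put $r=4K$. By (1),

$$\kappa(n)=\sum_{k=1}^rA_k\zeta_k^n\qquad(0<n<N) \tag{5}$$

for some complex matrices $A_k$ and nonzero numbers $\zeta_k$.

### B.1 Tracking an Impulse

Fix an axis, and let $L'$ be the number of scans along it. View a field as a function of that coordinate $n\in\mathbb Z_N$, absorbing the other coordinates into the channels. This preserves (5).

Run the network on the inputs $\delta_0$ and $0$. Let $\Delta$ be the difference of the hidden states, divided by the product of the constants of the layers applied so far. Then:

- initially $\Delta$ is supported at $n=0$, and always $\|\Delta\|\le1$;
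- blocks, and scans along other axes, do not increase any $|\Delta(n)|$;
- each of the $L'$ remaining scans acts on $\Delta$ as a scan of norm one.

If the network approximates the half-period translation within $\epsilon$ and has gain at most $\lambda$, then at the output

$$|\Delta(N/2)|\ge(1-2\epsilon)/\lambda. \tag{6}$$

In particular $L'\ge1$. Below we bound $L'$, let $\epsilon\to0$, and sum over the $d$ axes.

### B.2 Arbitrary Damping

**Lemma B.1.** *If $\|T\|\le1$ and $\xi$ is a unit vector, then*

$$\sum_{n\ne0}|\kappa(n)\xi|\le2r,\qquad |n|\,|\kappa(n)\xi|\le r .$$

*The same bounds hold for $\kappa(n)^\top$.*

*Proof.* Put $m=N/2$. Restrict $T$ to the inputs $\delta_{m-1-i'}\otimes\xi$ and the output positions $m+i$, where $0\le i,i'<m$. This gives a Hankel matrix with vector entries $\kappa(i+i'+1)\xi$. It has norm at most one and, by (5), rank at most $r$. Its nuclear norm is thus at most $r$.

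For entries with distinct $i$ and distinct $i'$, the sum of their lengths is at most the nuclear norm. To see this, pair the matrix with the partial isometry formed from their directions.

The diagonal and superdiagonal together contain every $\kappa(n)\xi$ with $0<n<N$. This gives the first bound. The vector $\kappa(n)\xi$ occurs $|n|$ times on an antidiagonal, which gives the second. Finally, $\kappa(n)^\top$ is the kernel of $T^\top$ conjugated by a spatial reflection. ∎

Let $\alpha=\sum_n|\Delta(n)|$ and $\beta=\max_n|n|\,|\Delta(n)|$. Since $\|W\|\le1$, a scan increases $\alpha$ to at most $(1+2r)\alpha$. For any unit vector $\xi$, the inequality $|n|\le|n-y|+|y|$ gives

$$
|n|\,\langle\xi,T\Delta(n)\rangle\le\sum_y|n-y|\,|\kappa(n-y)\Delta(y)|+\sum_y|\kappa(n-y)^\top\xi|\,|y|\,|\Delta(y)|\le r\alpha+(1+2r)\beta .
$$

So $\alpha+\beta$ starts at one and grows by a factor of at most $1+3r$ per scan. By (6),

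$$(1+12K)^{L'}\ge N/(2\lambda).$$

For $N\ge4\lambda^2$, this gives $L'\ge\log N/(8\log(K+1))$. For smaller $N$, use $L'\ge1$. This proves the lower bound in (c).

### B.3 Fourier Modes and Bounded Damping

**Lemma B.2.** *Suppose that each normalized scan satisfies, for all unit vectors $\xi$,*

$$\max_{n\ne0}|\kappa(n)\xi|\le\eta^2,\qquad\sum_{n\ne0}|\kappa(n)\xi|^2\le\eta^2,$$

*and likewise for $\kappa^\top$. Then $L'\ge1/(\eta\sqrt\lambda)$.*

*Proof.* Let $b=\|1_{n\ne0}\Delta\|$. Splitting $\Delta$ into its value at $0$ and the rest shows that a scan increases $b$ by at most $\eta$.

Now split $\Delta$ into its values at $N/2$, at $0$, and elsewhere. Cauchy–Schwarz and the bound for $\kappa^\top$ show that a scan increases $|\Delta(N/2)|$ by at most $\eta^2+\eta b$. After $L'$ scans,

$$|\Delta(N/2)|\le\eta^2(1+2+\dots+L')\le(\eta L')^2 .$$

Compare with (6). ∎

**Fourier modes.** The symbol $\hat T(k)$ equals a constant matrix $W'$ outside a set $F$ of $2K-1<N$ frequencies. All its values, including $W'$, have norm at most one. For $n\neq0$,

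$$\kappa(n)=\frac1N\sum_{k\in F}\big(\hat T(k)-W'\big)e^{2\pi ikn/N}.$$

The triangle inequality and Parseval's identity allow $\eta^2=4|F|/N$. This proves (b). For (a), apply the same argument on the group $\mathbb Z_N^d$, with $|F|=(2K-1)^d$.

**Bounded damping.** We use a result of Halász (1983): for every $q\ge1$, there is a polynomial $h$ of degree at most $q$ with $h(0)=1$, $h(1)=0$ and $|h|\le e^{2/q}$ on the closed unit disc.

Put $f(n)=\kappa(n)\xi$ and $f_*=\max_{0<n<N}|f(n)|$. We claim that

$$f_*\le Cr^3(1+\bar\rho)/N. \tag{7}$$

Let $q=\lfloor N/(4r(1+\bar\rho))\rfloor$. If $q<r$, the claim follows from $f_*\le1$.

Otherwise set $\gamma=e^{\bar\rho/N}$, so that $|\gamma\zeta_k|\ge1$, and define

$$Q(z)=\prod_{k=1}^r h\big(z/(\gamma\zeta_k)\big)=1+\sum_{t=1}^{rq}Q_tz^t .$$

Parseval's identity gives $\sum_{t\ge1}|Q_t|^2\le e^{4r/q}-1\le Cr/q$. Since $Q(\gamma\zeta_k)=0$ and $rq\le N/4$,

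$$f(n)=-\sum_{t=1}^{rq}Q_t\gamma^tf(n+t)\qquad(0<n\le N/2),$$

where $\gamma^t\le e^{1/4}$. The same reasoning applies to $n\mapsto f(N-n)$. Cauchy–Schwarz and Lemma B.1 now give

$$f_*^2\le\frac{Cr}q\sum_{n\ne0}|f(n)|^2\le\frac{Cr}q\cdot2rf_* ,$$

which proves (7).

The argument also applies to $\kappa^\top$. Since $\sum_{n\ne0}|f(n)|^2\le2rf_*$, Lemma B.2 holds with $\eta^2=Cr^4(1+\bar\rho)/N$. Together with (c), this proves (d). ∎

## C Upper Bounds in Theorem 4.2

### C.1 Reduction to Spreading an Impulse

A **circuit** is a linear network on $\mathbb Z_N$ whose blocks and scans all have norm at most one. Circuits are closed under composition, transposition, and conjugation by the shift $(Zv)(n)=v(n-1)$. Circuits using the same modes in the same order can be run in parallel, without additional modes or scans. Write $\mathbf s=N^{-1/2}(1,\dots,1)$.

**Lemma C.1.** *Suppose a circuit $A$ with $m$ scans satisfies $A\delta_0=\mathbf s$. Then every 1-Lipschitz operator on $D_N$ is a network with $2dm$ scans of the same kind and gain at most one.*

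*Proof.* Apply the isometric block $v\mapsto(v(y)\delta_y)_{y\in\mathbb Z_N}$, followed by $Z^yAZ^{-y}$ in channel $y$. The result is the constant field $\mathbf s\otimes(v(y))_y$.

Applied along axis $i$ to each channel, this is an isometry $\mathcal E_i$ whose output is independent of $x_i$. Let $\mathcal E=\mathcal E'$ be the composition of these $d$ maps, and assemble the network as in (3). ∎

The next lemma is exact amplitude amplification in real form. For a unit vector $f$, write $R_f=I-2ff^\top$.

**Lemma C.2.** *Let $f,g$ be unit fields with $\langle f,g\rangle\ge s>0$. Suppose circuits with at most $q$ scans agree with $R_f$ and $R_g$ on $\operatorname{span}(f,g)$. Then a circuit with at most $2q\lceil1/s\rceil$ scans maps $f$ to $g$.*

*Proof.* Put $m=\lceil1/s\rceil$ and $\theta=\pi/(4m+2)$, so that $\sin\theta\le s$. Choose unit vectors $\xi,\xi'\in\mathbb R^2$ such that $f'=f\otimes\xi$ and $g'=g\otimes\xi'$ have inner product $\sin\theta$.

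On $\operatorname{span}(f,g)\otimes\mathbb R^2$, we implement $R_{f'}$ by running the circuit for $R_f$ in direction $\xi$ and the identity in direction $\xi^\perp$. We implement $R_{g'}$ in the same way.

In the plane of $f'$ and $g'$, the map $-R_{f'}R_{g'}$ rotates by $2\theta$ from $f'$ toward $g'$. The angle between them is $\pi/2-\theta=2m\theta$, so $m$ iterations map $f'$ to $g'$. Attaching $\xi$ and removing $\xi'$ are blocks of norm one. ∎

**Proof of (a) and (b).** Let $\Pi$ project onto the retained frequencies $F$. Take $f=\delta_0$ and $g=\Pi\delta_0/\|\Pi\delta_0\|$, so that $\langle f,g\rangle=\sqrt{|F|/N}$. The reflection $R_f$ is a block. The scan $I-2\Pi$ agrees with $R_g$ on $\operatorname{span}(f,g)$. Hence $O(\sqrt{N/|F|})$ scans map $\delta_0$ to $g$.

The Fourier encoder of Appendix A.2 maps $g$ to a constant unit field, and a block maps that field to $\mathbf s$. Lemma C.1 gives (b). For (a), use the same argument with $\mathbb Z_N^d$ treated as a single axis. ∎

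### C.2 Damped Scans Produce Exact Reflections

For $1\le\ell\le N$, put $a=e^{-1/\ell}$. Let $\phi_\ell$ be the unit vector proportional to $a^n$ on $J=\{0,\dots,N/2-1\}$ and zero elsewhere. Since $\sum_{n\geq0}a^{2n}\le2\ell$,

$$\phi_\ell(n)\ge e^{-n/\ell}/\sqrt{2\ell}\qquad(n\in J). \tag{8}$$

Evaluating at $n=0$, or summing over $n<\ell/2$, gives for $\ell\le\ell'\le N$

$$
\langle\delta_0,\phi_\ell\rangle\ge c/\sqrt\ell,\qquad
\langle\phi_\ell,\phi_{\ell'}\rangle\ge c\sqrt{\ell/\ell'},\qquad
\langle\phi_\ell,\mathbf s\rangle\ge c\sqrt{\ell/N}. \tag{9}
$$

Let $b_a(z)=(z-a)/(1-az)$ and $B_a=b_a(Z)$. The operator $B_a$ is orthogonal, because $|b_a|=1$ on the unit circle. Its kernel is proportional to $a^n$ for $0<n<N$. So it is a scan with the single mode $\rho=N/\ell$, $\omega=0$.

**Lemma C.3.** *The reflection $R_{\phi_\ell}$ is a circuit with two scans using this mode.*

*Proof.* Identify fields with polynomials modulo $z^N-1$, and put $m=N/2$. Then $B_a^\top$ is multiplication by $(1-az)/(z-a)$.

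Suppose $v$ is supported in $J$ and $v\perp\phi_\ell$. Then $v(a)=0$, so $B_a^\top v$ is a polynomial of degree less than $m$. It is therefore supported in $J$.

On the other hand, $(1-az)\phi_\ell$ is proportional to

$$1-a^mz^m\equiv z^m(z^m-a^m).$$

Dividing by $z-a$ shows that $B_a^\top\phi_\ell$ is supported off $J$.

Let $\Sigma$ be multiplication by $+1$ on $J$ and $-1$ elsewhere. We have shown that $B_a\Sigma B_a^\top$ equals $R_{\phi_\ell}$ on fields supported in $J$. For general $v$, apply the isometric block $v\mapsto(1_Jv,1_{J^c}v)$, run this circuit on the first channel only, and apply the transpose of the block. ∎

**Proof of (d).** If $\bar\rho\le1$, use (b) with $K=1$. Otherwise put $\ell_0=\max(1,N/\bar\rho)$ and apply Lemma C.2 along

$$\delta_0\to\phi_{\ell_0}\to\phi_{2\ell_0}\to\phi_{4\ell_0}\to\dots\to\mathbf s,$$

doubling until the scale exceeds $N/2$. The reflection $R_{\mathbf s}$ is one scan with $\rho=\omega=0$, and all other damping rates are at most $\bar\rho$. By (9), the first step costs $O(\sqrt{\ell_0})$ scans, and each of the $O(\log N)$ others costs $O(1)$. Apply Lemma C.1. ∎

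### C.3 Using All $K$ Modes

With $K$ modes, a bounded number of scans can multiply the scale by $K+1$.

**Lemma C.4.** *Let $c_0=1/1100$. If $\ell\ge1$, $k\ge2$ is an integer and $k\ell\le c_0N$, then a circuit with $O(1)$ scans maps $\phi_\ell$ to $\phi_{k\ell}$. Each scan has at most $k-1$ modes, all of zero frequency.*

*Proof.* **Spreading on the line.** Put $a=e^{-1/\ell}$. For $0\le j<k$, let $f_j\in\ell^2(\mathbb Z)$ be the Laguerre sequence, supported on $n\ge0$, with generating function

$$b_a(z)^j\,\frac{\sqrt{1-a^2}}{1-az}.$$

On the unit circle, its squared modulus is the Poisson kernel at $a$. Hence the $f_j$ are orthonormal, and $\langle Z^tf_j,f_j\rangle=a^t$ for $t\ge0$.

On the circle, both $|b_a'|$ and $a/|1-az|$ are at most $(1+a)/(1-a)\le3\ell$. Differentiating the generating function therefore gives

$$\|nf_j(n)\|\le3k\ell. \tag{10}$$

Consider the unit field $\mathbf f=k^{-1/2}(f_j)_{j<k}$ and the moving average $A=h^{-1}\sum_{0\le t<h}Z^t$, with $h=\lceil\ell\rceil$. We have three estimates:

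- $\langle\mathbf f,A\mathbf f\rangle=h^{-1}\sum_{t<h}a^t\ge1/3$;
- $|A\mathbf f(n)|\le(k\ell)^{-1/2}$ for every $n$, by Bessel's inequality;
- $\|1_{n\ge12k\ell}\mathbf f\|\le1/4$, by (10).

Splitting the inner product at $n=12k\ell$ yields

$$\sum_{0\le n<12k\ell}|\mathbf f(n)|\ge\sqrt{k\ell}/12. \tag{11}$$

**Passing to the circle.** Let $\tilde f_j$ be the $N$-periodization of $f_j$, so that $\tilde f_j=B_a^j\tilde f_0$. By Cauchy–Schwarz and (10),

$$\|\tilde f_j-1_{[0,N)}f_j\|\le\sum_{m\ge1}\frac{\|1_{[mN,(m+1)N)}\,nf_j\|}{mN}\le4c_0 .$$

The vector $\phi_\ell$ is the normalized restriction of $f_0$ to $J$. Thus $\|\phi_\ell-f_0\|\le2e^{-N/(2\ell)}\le4c_0$. Since $B_a$ is orthogonal, it follows that

$$\|B_a^j\phi_\ell-1_{[0,N)}f_j\|\le12c_0 .$$

Put $\mathbf g=k^{-1/2}(B_a^j\phi_\ell)_{j<k}$. From (11),

$$\sum_{0\le n<12k\ell}|\mathbf g(n)|\ge\sqrt{k\ell}/12-12c_0\sqrt{13k\ell}\ge\sqrt{k\ell}/24 .$$

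Together with (8), this gives

$$\sum_n|\mathbf g(n)|\,\phi_{k\ell}(n)\ge c. \tag{12}$$

**Making the transfer exact.** Replace $B_a^j$ by $B_{a_1}\cdots B_{a_j}$, with distinct $a_1,\dots,a_{k-1}\in(0,1)$ close to $a$. By continuity, (12) remains true with $c/2$. By partial fractions, the direct sum of these $k$ operators is a single orthogonal scan with $k-1$ modes of zero frequency.

Let $\xi=k^{-1/2}(1,\dots,1)$. Follow this scan by an orthogonal block sending $\mathbf g(n)$ to $|\mathbf g(n)|\xi$, and call the resulting circuit $U$. Then

$$f=U(\phi_\ell\otimes\xi)\qquad\text{and}\qquad g=\phi_{k\ell}\otimes\xi$$

have inner product at least $c/2$. By Lemma C.3, the reflections $R_g$ and $R_f=UR_{\phi_\ell\otimes\xi}U^\top$ are circuits with at most four scans. Lemma C.2 maps $f$ to $g$ with $O(1)$ scans, which proves the lemma. ∎

**Proof of (c).** Map $\delta_0$ to $\phi_1$ with $O(1)$ scans. While $\ell\le c_0N/2$, apply Lemma C.4 with

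$$k=\min\big(K+1,\lfloor c_0N/\ell\rfloor\big).$$

Every step except possibly the last has $k=K+1$. There are thus at most $1+\log N/\log(K+1)$ steps. At the end $\ell>c_0N/2$, so (9) and Lemma C.2 map $\phi_\ell$ to $\mathbf s$ with $O(1)$ scans. Apply Lemma C.1. ∎

## D Open Scans: Proof of Theorem 4.3

**Lower bounds.** An open scan is a Toeplitz matrix on $\{0,\dots,N-1\}$. Its kernel has the form (5), with at most $2K$ terms, on each side of the diagonal. Apply Lemma B.1 and the proof of (7) to each side separately. The remaining arguments of Appendix B are unchanged.

**Approximate reflections.** Work first on $\mathbb Z$, with $a=e^{-1/\ell}$. Let $P_t$ be multiplication by $1_{[t,\infty)}$, and let $\psi_t=Z^tf_0$, with $f_0$ as in Lemma C.4. The range of $B_aP_t$ is the orthogonal complement of $\psi_t$ in the range of $P_t$. Hence

$$B_aP_tB_a^\top=P_t-\psi_t\psi_t^\top .$$

For $0\le t<N$, put $\Sigma=2P_t-P_0-P_N$ and $Q=P_t-P_N$. Since $Q\psi_0=a^tQ\psi_t$ and $Q\psi_N=0$,

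$$QB_a\Sigma B_a^\top Q=Q-(2-a^{2t})(Q\psi_t)(Q\psi_t)^\top,\qquad\|Q\psi_t\|^2=1-a^{2(N-t)} .$$

Both $Q$ and $\Sigma$ vanish outside $[0,N)$. The left side is therefore a circuit with two open scans. Carry the positions in $[0,t)$ through a second channel, as in Lemma C.3.

Write $\phi_{\ell,t}=Q\psi_t/\|Q\psi_t\|$. Whenever $M\ell\le t\le N-M\ell$, the resulting circuit is within $3e^{-2M}$ of $R_{\phi_{\ell,t}}$ in operator norm.

**Spreading away from the boundary.** Let $M$ be an integer with $1\le M\le N/6$, and consider a source $y<N/2$. The other sources are handled by mirror symmetry.

1. Move $\delta_y$ to $\delta_{y+M}$ by $M$ shifts. Each is within $e^{-2M}$ of an open scan $B_a$ with sufficiently small $a$.
2. For $\ell=1,2,4,\dots$ up to $N/(6M)$, pass through the vectors $\phi_{\ell,y+i\ell}$ with $i=M,\dots,2M$. Consecutive vectors, including the initial impulse, have overlap at least $c$. Indeed, both are at least $c/\sqrt\ell$ on a common set of $\ell$ points. Apply Lemma C.2 at each step.
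3. The last vector has overlap at least $c/\sqrt M$ with $\mathbf s$. Apply Lemma C.2 once more.

This uses $O(M\log N)$ scans, whose modes do not depend on $y$. All exact and approximate factors are contractions, so their errors add. The output is within $CMe^{-2M}\log N$ of $\mathbf s$.

For $M=\lceil\log\log N\rceil+M_\epsilon$, with $M_\epsilon$ a sufficiently large integer, this error is at most $\epsilon$. Projecting onto $\mathbf s$ and multiplying by a scalar of size at most $(1-\epsilon)^{-1}$ then gives exactly $\mathbf s$.

Run these maps in parallel, as in Lemma C.1. Every 1-Lipschitz operator is then represented exactly, with $O(dM\log N)$ scans and gain at most $(1-\epsilon)^{-2d}$. Choose $\epsilon$ so that this is at most $\lambda$. For the finitely many $N$ with $N<6M$, use Theorem 4.2(b) with $K=1$. ∎

## E Limitations

Depth counts scans only. The constructions use wide layers and large pointwise networks, and their constants are not optimized. The gain uses the true Lipschitz constant of each block, which can be smaller than the product of its internal weight norms.

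The number $K$ counts the distinct modes in a layer, each with an arbitrary matrix coefficient. An implementation with separate modes in each channel must count all of them.

The results concern the spatial part of SS-NO and worst-case approximation. They do not address its temporal memory module or its optimization.
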